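# The Oracle Property in Two-Step Demand Estimation: A Lipschitz Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the large sample expansion of NAME, the two-step demand estimator of Doudchenko and Drynkin (2020). The sample and population moments differ by a function whose Lipschitz constant vanishes. Evaluating that function at two points gives both the rate and the expansion, with no preliminary consistency theorem and no expansion in the market shares. The original theorem does not specify the shares at which a derivative in its hypotheses is evaluated. With intermediate shares, as in its proof, we prove the theorem under explicit regularity conditions. With the true shares the theorem is false, even in the binary logit model, and we find the necessary and sufficient correction.

## 1 Introduction

Demand models are often estimated from choice probabilities that have themselves been estimated. A researcher who reports conventional standard errors in this situation treats the first step as free of error. It is therefore important to know when this practice is justified.

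Doudchenko and Drynkin (2020), henceforth DD, study an estimator that predicts the market shares at a given value of the individual characteristics and then solves the usual moment equations. Their main result, Theorem 2, says that it has the same first order expansion as the oracle estimator, which uses the true shares. The hypotheses restrict the mean and the variance of the first step error multiplied by a derivative of the moment function.

We derive the expansion from one inequality, (4.1) below. The inequality holds wherever in the parameter space the estimator lies, so we do not have to locate the estimator first. Its only probabilistic input is a uniform law of large numbers, which we prove.

The statement needs some care, because the derivative in its hypotheses can be read in two ways. If it is taken at the intermediate shares given by the mean value theorem, DD's three conditions suffice, and we add no rate condition. If it is taken at the true shares, they do not suffice, so no proof of that version exists. For that reading we characterize exactly when the conclusion holds, and we give a counterexample. DD leave their regularity conditions implicit, and we state ours in full.

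## 2 Related Literature

The share inversion is due to Berry (1994) and Berry, Levinsohn, and Pakes (1995). Sampling error in the shares is studied by Berry, Linton, and Pakes (2004) for many products and by Freyberger (2015) for many markets. Freyberger shows that this error adds a bias term to the expansion, and our counterexample is an elementary instance of that bias. Chen and Nesheim (2026) prove consistency and then first order equivalence for an estimator based on a regularized inversion.

The standard theory of two-step estimators is in Newey and McFadden (1994), and the fourth-root rate in Corollary 1 is familiar from Newey (1994). The shortest comparable argument we know is that of Syrgkanis (2017), for orthogonal moments. Like ours, it holds the first step fixed while the parameter varies. It takes consistency as a hypothesis. Kuchibhotla (2018) avoids that hypothesis by a fixed point argument, which describes the root in a neighborhood of the true value. The result here covers every root.

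Our tools are classical. Linearizing the population moment, and bounding it below by a multiple of the distance to the true value, are ideas of Huber (1967); see also Pakes and Pollard (1989). Those papers apply them locally, once consistency is known, and we apply them on the whole parameter space. Lemma 1 is the uniform law of Jennrich (1969), adapted to estimated shares by the Pasch–Hausdorff device of subtracting a multiple of the distance.

## 3 Model

Fix a value $Z_0$ of the individual characteristics and drop it from the notation. Market $m=1,\dots,M$ has product characteristics $X_m$, instruments $W_m$, and a vector of true shares $s_m$. The first step produces an estimate $\hat s_m$. Both vectors lie in $S=\{s\in(0,1)^J:\sum_j s_j<1\}$. The true parameter is $\theta\in\Theta\subset\mathbb R^d$. A bar denotes an average over markets, and $|\cdot|$ is the Euclidean or the operator norm.

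Let $\hat\xi(s,t,X_m)$ be the unobserved qualities that generate the shares $s$ at the parameter value $t$. Substituting them into the moment function $H$ gives
$$
g_m(t,s)=H\big(t;\hat\xi(s,t,X_m),X_m,W_m\big)\in\mathbb R^d,
\qquad
\dot g_m=\frac{\partial g_m}{\partial t}=H_\theta+H_\xi\xi_\theta .
$$
The population and sample moments are
$$
G(t)=E\,g_1(t,s_1),\qquad \hat G(t)=\frac1M\sum_{m=1}^M g_m(t,\hat s_m).
$$

**Definition 1.** A function $f_m(t,s)=f(t,s,X_m,W_m)$, with $f$ measurable, is *regular* if it is continuous on $\Theta\times S$ and there is an integrable $L_m=L(s_m,X_m,W_m)$ such that:

(a) $\sup_{t\in\Theta}|f_m(t,s_m)|\le L_m$, and

(b) with probability tending to one, $\sup_{t\in\Theta}|f_m(t,\hat s_m)|\le L_m$ for all $m\le M$.

The following conditions are maintained throughout.

- **(A1)** The triples $(s_m,X_m,W_m)$ are i.i.d., and $E|g_1(\theta,s_1)|^2<\infty$.
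- **(A2)** $\Theta$ is compact and convex, and $\theta$ is the unique zero of $G$ in $\Theta$.
- **(A3)** The derivative $\dot g_m$ exists and is regular.
- **(A4)** $M^{-1}\sum_m|\hat s_m-s_m|\to_p0$.

DD assume identification in the proof of their Theorem 1, differentiability in their Theorem 2, and a finite variance in their Theorem 4. Random sampling, the shape of $\Theta$, and the integrable bound are the customary conditions that we supply to justify their passages to the limit. Since shares are bounded, (A4) follows from the uniform consistency that DD require. In the logit model with linear instrumental variable moments, $\dot g_m=-\sum_jW_{jm}X_{jm}^T$, and (A3) says only that this matrix is integrable.

By (A1)–(A3) and dominated convergence, $G$ is finite and continuously differentiable on $\Theta$, with derivative $E\dot g_1(t,s_1)$.

## 4 Estimation

The NAME estimator is any $\hat\theta\in\Theta$ that satisfies $\hat G(\hat\theta)=0$ with probability tending to one. We work on that event. Write
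$$
\bar H=\frac1M\sum_m g_m(\theta,s_m),\qquad
\bar R=\frac1M\sum_m\dot g_m(\theta,s_m),\qquad
R=E\,\dot g_1(\theta,s_1).
$$
The matrix $\bar R$ is DD's $\bar H_\theta+\overline{H_\xi\xi_\theta}$. The effect of the first step in market $m$ is
$$
\Delta_m=g_m(\theta,\hat s_m)-g_m(\theta,s_m),
$$
so that $\hat G(\theta)=\bar H+\bar\Delta$.

### 4.1 Standard Approach

Written out in full, the usual analysis of $\hat\theta$ has five steps:

1. Prove a uniform law for the moments and deduce consistency.
2. Expand each sample equation in the parameter and the shares, at its own intermediate point.
3. Prove a uniform law for the Jacobian and combine it with step 1.
4. Control the derivative in the shares at the intermediate points.
5. Bound the first step term by Chebyshev's inequality.

### 4.2 Proposed Argument

We keep the uniform law for the Jacobian and Chebyshev's inequality. In place of the other steps we use one inequality and the compactness of $\Theta$.

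**Lemma 1.** *If $f_m$ is regular, then*
$$
\sup_{t\in\Theta}\Big|\frac1M\sum_m f_m(t,\hat s_m)-Ef_1(t,s_1)\Big|\to_p0 .
$$

*Proof.* For an integer $K\ge1$, let
$$
w_m=\sup_{t,t'\in\Theta,\ s\in S}\Big[\min\big\{|f_m(t,s)-f_m(t',s_m)|,\,2L_m\big\}-K|t-t'|-K|s-s_m|\Big].
$$
By continuity the supremum can be taken over a countable set. Thus the $w_m$ are i.i.d. random variables, and $0\le w_m\le 2L_m$. The bracket is negative unless $|t-t'|+|s-s_m|\le2L_m/K$. Uniform continuity of $f_m$ near $\Theta\times\{s_m\}$ therefore gives $w_m\to0$ as $K\to\infty$, and $Ew_1\to0$ by dominated convergence.

Let $T\subset\Theta$ be a finite $K^{-2}$-net, and compare each $t$ with its nearest point in $T$. On the event in Definition 1(b), the supremum in the lemma is at most
$$
\max_{t'\in T}\Big|\frac1M\sum_m f_m(t',s_m)-Ef_1(t',s_1)\Big|+\bar w+Ew_1+\frac2K+\frac KM\sum_m|\hat s_m-s_m| .
$$
For fixed $K$, the law of large numbers and (A4) show that this bound converges in probability to $2Ew_1+2/K$. The limit is arbitrarily small for large $K$. ∎

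Apply the lemma to $\dot g_m$ and call the supremum $\varepsilon_M$. It bounds the derivative of $\hat G-G$ on the convex set $\Theta$, so $\hat G-G$ is $\varepsilon_M$-Lipschitz. This function equals $\bar H+\bar\Delta$ at $\theta$ and $-G(\hat\theta)$ at $\hat\theta$. Hence
$$
\big|G(\hat\theta)+\bar H+\bar\Delta\big|\le\varepsilon_M\,|\hat\theta-\theta|,\qquad \varepsilon_M\to_p0. \tag{4.1}
$$

## 5 Consistency

The first consequence of (4.1) corresponds to DD's Theorem 1. It is not used in the proof of the main theorem.

**Theorem 1.** *If the function $(t,s)\mapsto g_m(\theta,s)$ is regular, then $\hat\theta\to_p\theta$.*

See Appendix A for the proof.

## 6 Distributional Properties

### 6.1 Asymptotic distributions

DD state their conditions in terms of $\psi_m=H_\xi\xi_s\,(\hat s_m-s_m)$. Write $D_m(s)=\partial g_m(\theta,s)/\partial s$ for the derivative $H_\xi\xi_s$, when it exists. There are two readings.

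- **Intermediate shares.** Each row of $D_m$ is evaluated at the point between $s_m$ and $\hat s_m$ given by the mean value theorem. Then $\psi_m=\Delta_m$.
- **True shares.** Here $\psi_m=D_m(s_m)(\hat s_m-s_m)$.

DD's proof produces intermediate shares, while their Corollary 2 treats the derivative as fixed. Their proof also moves the parameter to an intermediate value. We hold it at $\theta$, since otherwise every $\psi_m$ depends on $\hat\theta$ and the variances need not add. In the logit model with linear moments this choice does not change $\bar\psi$.

Let $E_*$ and $V_*$ denote the mean and the variance, either both unconditional or both conditional on $(s_m,X_m,W_m)_{m\le M}$. The next theorem allows any choice of $\psi_m$, so it covers both readings.

**Theorem 2.** *Let $\psi_1,\dots,\psi_M$ be random vectors in $\mathbb R^d$ that are square integrable and uncorrelated under $E_*$. Suppose that:*

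*(i) $M^{-1/2}\sum_m E_*\psi_m\to_p0$,*

*(ii) $M^{-1}\sum_m V_*\psi_m\to_p0$, and*

*(iii) $R$ is invertible.*

*Then the expansion*
$$
\sqrt M(\hat\theta-\theta)=-\sqrt M\,\bar R^{-1}\bar H+o_p(1) \tag{6.1}
$$
*holds if and only if*
$$
\frac1{\sqrt M}\sum_m(\Delta_m-\psi_m)\to_p0. \tag{6.2}
$$
*In particular, with intermediate shares, (i)–(iii) imply (6.1).*

See Appendix B for the proof. Conditions (i)–(iii) and the conclusion (6.1) are DD's, with two conventions made explicit. First, the $\psi_m$ are uncorrelated, which DD use when they pass from (ii) to the variance of the sum. Second, (iii) refers to the limit of $\bar R$, as in their Theorem 4. Section 7.2 shows that neither convention can be dropped.

With true shares, a familiar rate condition implies (6.2).

**Corollary 1.** *Suppose that the hypotheses of Theorem 2 hold with true shares, and that $D_m$ is $C_m$-Lipschitz on the segment from $s_m$ to $\hat s_m$. If $M^{-1/2}\sum_mC_m|\hat s_m-s_m|^2\to_p0$, then (6.1) holds.*

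*Proof.* With $e_m=\hat s_m-s_m$,
$$
|\Delta_m-\psi_m|=\Big|\int_0^1\big[D_m(s_m+\lambda e_m)-D_m(s_m)\big]e_m\,d\lambda\Big|\le\tfrac12C_m|e_m|^2 .
$$
This gives (6.2). ∎

For bounded $C_m$, it suffices that the root-mean-square error of the first step is $o_p(M^{-1/4})$. Section 7.1 shows that this rate is sharp.

### 6.2 Oracle property

**Corollary 2.** *Let $\hat\theta^o$ be the estimator computed from the true shares. Under (iii), it satisfies (6.1). Under the hypotheses of Theorem 2, $\sqrt M(\hat\theta-\hat\theta^o)\to_p0$ if and only if (6.2) holds.*

*Proof.* For the first claim, apply Theorem 2 with $\hat s_m=s_m$ and $\psi_m=0$. It follows that $\sqrt M(\hat\theta-\hat\theta^o)\to_p0$ is equivalent to (6.1) for $\hat\theta$, and hence to (6.2). ∎

### 6.3 Asymptotic normality

We now restore $Z$ to the notation and write $h_m(Z)$ for $g_m(\theta,s_m)$ at the point $Z$.

**Corollary 3.** *Suppose that the hypotheses of Theorem 2 and (6.2) hold at $Z_1,\dots,Z_r$, and that the vectors $(h_m(Z_a))_{a\le r}$ are i.i.d. across markets. Then the vectors $\sqrt M(\hat\theta-\theta)(Z_a)$ are jointly asymptotically normal, with mean zero and covariances*
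$$
R(Z_a)^{-1}\,E\big[h_1(Z_a)h_1(Z_b)^T\big]\,\big(R(Z_b)^{-1}\big)^T .
$$

*Proof.* Stack the $r$ expansions (6.1), then apply the central limit theorem and Slutsky's lemma. ∎

## 7 Limits of the Result

### 7.1 Slow first steps

Consider the logit model with one good and only an intercept. Put $\ell(s)=\log\{s/(1-s)\}$, so that $g_m(t,s)=\ell(s)-t$. Let the $s_m$ be i.i.d. uniform on $[0.7,0.8]$. Set $\theta=E\ell(s_1)$ and $\Theta=[\ell(0.6),\ell(0.9)]$.

In each market we observe $N$ consumers with $Z=Z_0$, and all choices are independent given the shares. Let $q_m$ be the fraction who buy, and let $\hat s_m$ be the point of $[0.6,0.9]$ nearest to $q_m$. Then $\hat\theta=M^{-1}\sum_m\ell(\hat s_m)$.

**Theorem 3.** *Let $N/\log M\to\infty$ in this model. Then $\max_m|\hat s_m-s_m|\to_p0$, conditions (A1)–(A4) hold, and the hypotheses of Theorem 2 hold with true shares. However, (6.1) holds if and only if $N/\sqrt M\to\infty$. If $N/\sqrt M\to0$, then $\sqrt M(\hat\theta-\theta)\to_p+\infty$.*

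See Appendix C for the proof. Taking $N=\lceil M^{1/4}\rceil$ refutes DD's Theorem 2 read with true shares. It also refutes their Theorem 4 as stated, which claims a centered normal limit from a uniformly consistent first step and a finite variance. The estimated shares are almost unbiased here, but the inversion is curved and turns their variance into a bias of order $1/N$. Averaging over markets does not remove that bias.

### 7.2 Correlated errors and singular Jacobians

In the same model, define the first step instead by $\ell(\hat s_m)=\ell(s_m)+M^{-1/3}\eta$, where $\eta$ is a single fair random sign independent of the markets. Then $\psi_m=\Delta_m=M^{-1/3}\eta$ satisfies (i) and (ii), but the remainder in (6.1) equals $M^{1/6}\eta$. Some restriction on correlation is therefore needed.

Next let the shares be known, and take $g_m(t,s)=\ell(s)-tX_m+t^3$ on $\Theta=[-1,1]$. Let $\ell(s_m)$ and $X_m$ be independent standard normal variables. Then $G(t)=t^3$, conditions (A1)–(A4) hold with $\theta=0$, and $\bar R=-\bar X$ is almost surely invertible. But $\bar R^{-1}\bar H$ is standard Cauchy for every $M$, while $|\hat\theta|\le1$, so (6.1) fails. Invertibility of $\bar R$ in each sample is therefore not enough.

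## 8 Conclusion

The rate, the expansion, and the oracle property of NAME all follow from (4.1). When $R$ is invertible, the first step can be ignored exactly when its average effect on the moments at the true parameter is $o_p(M^{-1/2})$. DD's conditions guarantee this when they are imposed on the effect itself. When they are imposed on its linear approximation, the remainder must be controlled as well.

A natural question for further work is how far bias corrections such as that of Freyberger (2015) can relax the fourth-root rate for machine learning first steps.

## A Proof of Theorem 1

Lemma 1 gives $\bar H+\bar\Delta=\hat G(\theta)\to_pG(\theta)=0$. Since $\Theta$ is bounded, (4.1) gives $G(\hat\theta)\to_p0$. For each $\delta>0$, continuity and (A2) bound $|G|$ away from zero on the compact set $\{t\in\Theta:|t-\theta|\ge\delta\}$. Hence $P(|\hat\theta-\theta|\ge\delta)\to0$. ∎

## B Proof of Theorem 2

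Since the $\psi_m$ are uncorrelated, (i) and (ii) give
$$
E_*\big|\sqrt M\bar\psi\big|^2=\Big|\frac1{\sqrt M}\sum_mE_*\psi_m\Big|^2+\frac1M\sum_m\operatorname{tr}V_*\psi_m\to_p0 .
$$
By Chebyshev's inequality, $P(|\sqrt M\bar\psi|>\delta)\le E\min\{1,\delta^{-2}E_*|\sqrt M\bar\psi|^2\}\to0$ for every $\delta>0$. Thus (6.2) is equivalent to $\sqrt M\bar\Delta\to_p0$.

The ratio $|G(t)|/|t-\theta|$ is continuous and positive on $\Theta\setminus\{\theta\}$. Its lower limit at $\theta$ is at least $1/|R^{-1}|$, because $G(t)=R(t-\theta)+o(|t-\theta|)$. By compactness, the ratio is bounded below by some $c>0$. Then (4.1) gives
$$
(c-\varepsilon_M)\,|\hat\theta-\theta|\le|\bar H+\bar\Delta| .
$$

By (A1)–(A3), $\sqrt M\bar H=O_p(1)$ and $\bar R\to_pR$. So (6.2) implies $\hat\theta-\theta=O_p(M^{-1/2})$ by the last display, and (6.1) implies the same rate directly. In either case $G(\hat\theta)=\bar R(\hat\theta-\theta)+o_p(M^{-1/2})$, and (4.1) becomes
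$$
\sqrt M\,\big\{\bar R(\hat\theta-\theta)+\bar H\big\}=-\sqrt M\bar\Delta+o_p(1).
$$
The left side is $o_p(1)$ exactly when (6.1) holds, since $\bar R$ has an invertible limit. The right side is $o_p(1)$ exactly when (6.2) holds. ∎

## C Proof of Theorem 3

Here $\dot g_m=-1$, $G(t)=\theta-t$, and $\ell(s_m)$ is bounded, so (A1)–(A3) and (iii) hold. Put $e_m=\hat s_m-s_m$ and note that $|e_m|\le|q_m-s_m|$. Hoeffding's (1963) inequality for a binomial proportion states that
$$
P\big(|q_m-s_m|>\delta\mid s_m\big)\le2e^{-2N\delta^2}.
$$
This bound is $o(1/M)$ for every fixed $\delta>0$, so $\max_m|q_m-s_m|\to_p0$. Uniform consistency and (A4) follow. Moreover, $\hat s_m=q_m$ for all $m$ with probability tending to one.

The variables $\psi_m=\ell'(s_m)e_m$ are independent, both unconditionally and given the true shares, and $0<\ell'(s_m)\le7$. The fraction $q_m$ is unbiased for $s_m$. It differs from $\hat s_m$ by at most one, and only when $|q_m-s_m|>0.1$. Therefore
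$$
\big|E[\psi_m\mid s_m]\big|\le14e^{-N/50},\qquad E[\psi_m^2\mid s_m]\le\frac{49}{4N}.
$$
These bounds are not random, so (i) and (ii) hold for both meanings of $E_*$.

On $[0.6,0.9]$ the second derivative $\ell''(s)=(1-s)^{-2}-s^{-2}$ lies between $2$ and $100$. Taylor's theorem gives
$$
e_m^2\le\Delta_m-\psi_m\le50e_m^2 .
$$
The variables $N(q_m-s_m)^2$ are independent and have mean $v=E[s_1(1-s_1)]>0$. With $\sigma^2=s_m(1-s_m)\le1/4$, their conditional second moment is $\sigma^2/N+3\sigma^4(N-2)/N\le1$. By Chebyshev's inequality, their average converges in probability to $v$. Hence $(N/M)\sum_me_m^2\to_pv$, and with probability tending to one
$$
\frac v2\cdot\frac{\sqrt M}{N}\le\sqrt M(\bar\Delta-\bar\psi)\le51v\cdot\frac{\sqrt M}{N}.
$$

Finally, $\bar R=-1$ and $\hat\theta-\theta=\bar H+\bar\psi+(\bar\Delta-\bar\psi)$. Here $\sqrt M\bar H=O_p(1)$, and $\sqrt M\bar\psi\to_p0$ by the first paragraph of Appendix B. The two remaining claims follow from the last display. ∎
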